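# Private Training Is Dominated by Fixed Features: Sharp Sample Complexity of DP-SGD on Every Architecture

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentially private stochastic gradient descent (DP-SGD) works well on good features and poorly when it has to learn them. Feature learning analyses explain this for particular networks, which leaves open whether a better architecture or optimizer would avoid the problem. We answer this question for arbitrary architectures, losses, optimizers and training lengths, with Poisson subsampling and correlated Gaussian noise allowed.

For every such method and every reference distribution, we construct one fixed feature map. If the method distinguishes any distribution from the reference, then a single noisy average of these features does so too, at the same sample size and privacy budget up to constants. This has three consequences.

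1. On a family of $N$ possible distributions, any training run can be simulated by $O(\log N)$ rounds of noisy averaging, with an $O(\log^2N)$ factor more samples.
2. In agnostic learning of a class $\mathcal H$ with a known input distribution, learning features saves at most a factor $O(\log|\mathcal H|)$ over fixing them in advance, up to a constant factor in the error.
3. For targets depending on a constant number of $d$ coordinates, the best architecture needs $\Theta(d^{\mathrm{Leap}/2}/\mu)$ samples. Here $\mathrm{Leap}$ is the leap exponent of the target and $\mu\asymp\varepsilon/\sqrt{\log(1/\delta)}$. General private algorithms need only $O(\log d/\varepsilon)$.

## 1 Introduction

DP-SGD clips each per-example gradient, sums over a batch, and adds Gaussian noise (Song et al., 2013; Abadi et al., 2016). Its accuracy depends heavily on the representation it starts from. Tramèr and Boneh (2021) found that private linear models on handcrafted features beat private networks trained end to end. They concluded that private learning needs better features or much more data.

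Ding et al. (2025) studied this effect in a two-layer convolutional network trained by unclipped noisy gradient descent. Their sufficient condition for learning the signal has two parts. One controls the data noise. The other, $\mathrm{SNR}\cdot n\varepsilon\ge\widetilde\Omega(1)$, controls the privacy noise. A sufficient condition for one network cannot show that better features are *necessary*. For that we need to know how much data DP-SGD requires on the best possible architecture.

The obstacle is that training reuses its sample. Each gradient depends on all examples through the earlier iterates, and the sampling fluctuations can be much larger than the injected noise. Without privacy, a suitable network can exploit these fluctuations to run any efficient learning algorithm (Abbe and Sandon, 2020; Abbe et al., 2021). We therefore cannot simply replace empirical gradients by population gradients.

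We compare training with a *probe*, which releases the average of a fixed feature map $\Phi$ with Gaussian noise. A probe is one noisy gradient step on a linear model with a linear loss. Let $\operatorname{SNR}_\Phi(\mathcal D,\mathcal D_0)$ be its signal-to-noise ratio for distinguishing $\mathcal D$ from $\mathcal D_0$, counting both data noise and privacy noise.

**Theorem 1.1 (Informal).** *Let $\mathcal A$ be DP-SGD on any architecture, and let $\mathcal D_0$ be any distribution. There is a feature map $\Phi$ with $\|\Phi\|\le1$ such that, for every distribution $\mathcal D$,*
$$\operatorname{TV}\big(\mathcal A(\mathcal D^n),\mathcal A(\mathcal D_0^n)\big)\le4\operatorname{SNR}_\Phi(\mathcal D,\mathcal D_0)^{2/3}.$$

The bound loses no factor in the sample size, the dimension, the number of parameters or the number of steps. It therefore gives sharp rates.

**Corollary 1.2 (Informal).** *With the best architecture and privacy budget $\mu\le1$, DP-SGD needs*

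- *$\Theta(d^{\mathrm{Leap}/2}/\mu)$ samples to find the relevant coordinates of a sparse target;*
- *$\Theta(2^{d/2}/\mu)$ samples to learn parities on $d$ bits;*
- *$\Theta(1/(\mu\cdot\mathrm{SNR}))$ samples, in addition to the non-private cost, to learn a weak feature in Gaussian noise.*

Our contributions are as follows.

- **Domination by fixed features.** Theorem 4.3 gives an explicit feature map, computed from a training run on reference data. It holds at every privacy budget.
- **Few rounds suffice.** Theorem 4.4 compresses an arbitrary training run to logarithmically many rounds, with a polylogarithmic overhead in samples.
- **When feature learning helps.** It gives essentially no advantage in agnostic learning (Theorem 4.5). For sparse targets it gives a polynomial advantage whose exponent we determine (Theorem 4.6). For weak features in noise, a condition of the form $\mathrm{SNR}\cdot n\varepsilon\gtrsim1$ is necessary for all architectures (Corollary 4.8).

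All proofs are in the Appendix.

## 2 Related Work

**Theory of Differentially Private Learning.** Kasiviswanathan et al. (2011) showed that parities can be learned privately from $O(d/\varepsilon)$ samples, but need exponentially many in the local model. Cheu and Ullman (2021) proved square-root lower bounds for parities and selection under one-pass pan-privacy and one-round robust shuffle privacy. We use their strategy of replacing examples one at a time. Their argument does not allow an example to be revisited adaptively.

The closest result is by Asi et al. (2026). They prove that selection among $d$ coordinates from adaptive Gaussian sums needs $\Omega(\sqrt{d/\rho})$ samples under $\rho$-zCDP. They divide the noise among the $n$ users, which gives a local protocol with budget $n\rho$. That reduction cannot yield exponential bounds for parities, because a local budget of order $d\log d$ already allows examples to be transmitted in full. Our theorem applies to arbitrary distributions and includes subsampling.

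Factorization norms characterize non-interactive local learning (Edmonds et al., 2020). The duality in our agnostic result follows that work and work on agnostic statistical query learning (Feldman, 2012; Dachman-Soled et al., 2015). Our split of a distance into a sampling part and a privacy part is modeled on Canonne et al. (2019).

**Feature Learning Theory.** Ding et al. (2025) and Xu and Chen (2026) analyze private training of specific two-layer networks. Abbe and Sandon (2020) and Abbe et al. (2021) give architecture-independent lower bounds when the gradient error dominates the sampling error. Malach et al. (2021) relate approximate population gradient descent to weak learning by tangent kernels. DP-SGD need not be in either regime.

The leap was introduced by Abbe et al. (2023). Joshi et al. (2024) showed that the leap and cover exponents govern the number of adaptive and non-adaptive statistical queries. We show that half of each exponent governs the number of *samples* in private training, with no restriction on computation.

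## 3 Preliminaries

Examples $z$ lie in a measurable space $\mathcal Z$. The main theorem makes no assumption on their distribution. Our sharp rates concern the following models. Write $\chi_S(\mathbf x)=\prod_{j\in S}x_j$.

**Definition 3.1 (Sparse Target).** Fix $k$, a finite label set $\mathcal Y$, and a conditional law $P(y\mid\mathbf u)=\sum_{U\subseteq[k]}c_U(y)\chi_U(\mathbf u)$ for $\mathbf u\in\{\pm1\}^k$. For an unknown injection $\iota:[k]\to[d]$, the distribution $\mathcal D_\iota$ draws $\mathbf x$ uniformly from $\{\pm1\}^d$ and $y\sim P(\cdot\mid x_{\iota(1)},\dots,x_{\iota(k)})$.

A nonempty set $U$ is *detectable* if $c_U\not\equiv0$. We assume that the detectable sets cover $[k]$.

- $\mathrm{Leap}$ is the least $\ell$ such that $[k]$ is the union of a sequence of detectable sets, each adding at most $\ell$ new elements.
- $\mathrm{Cover}$ is the least $\ell$ such that $[k]$ is a union of detectable sets of size at most $\ell$.

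**Definition 3.2 (Weak Feature in Noise).** The label $y$ is uniform on $\{\pm1\}$, and $\mathbf x=y\mathbf v+\boldsymbol\xi$ with independent $\boldsymbol\xi\sim\mathcal N(0,I_d)$. The feature is $\mathbf v=r\mathbf e_j$, where $j\in[d]$ is unknown and $0<r\le1$. We write $\mathrm{SNR}=r/\sqrt d$.

Ding et al. place signal and noise in separate patches. We superpose them, since an arbitrary architecture could discard a known noise patch.

**Learner Model.** We keep only the way in which training accesses the data.

**Definition 3.3 (Noisy Gradient Method).** Each example $z_i$ receives a secret seed $\omega_i$. The seeds are i.i.d. and independent of the data. At step $t=1,\dots,T$, the method releases
$$\Pi_t=\sum_{i=1}^n a_t(z_i,\omega_i;\Pi_{<t})+G_t,\qquad G_t\sim\mathcal N(0,I_p),$$
where the $a_t$ are bounded measurable functions and each $G_t$ is fresh. Its output is any randomized function of the transcript $\Pi=(\Pi_1,\dots,\Pi_T)$.

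Let $a(z,\omega;\pi)\in\mathbb R^{pT}$ stack the contributions along a transcript $\pi$. The method has *budget* $\mu>0$ if some function $R$ satisfies
$$\langle a(z,\omega;\pi),a(z,\omega';\pi)\rangle\le R(\omega,\omega')\ \text{ for all }z,\pi,\omega,\omega',\qquad \mathbb E\,e^{5R(\omega,\omega')}\le1+\mu^2, \tag{1}$$
where the expectation is over two independent seeds. The method *uses fixed features* if $a$ does not depend on $\pi$.

The weights and the optimizer state are functions of $\Pi_{<t}$. The definition therefore allows any network, loss, optimizer, preconditioner or public data. Random initialization can be extracted from an extra first step with $a_1=0$.

**Differentially Private Learning.** An algorithm is $(\varepsilon,\delta)$-differentially private if $\Pr[\mathcal A(S)\in E]\le e^\varepsilon\Pr[\mathcal A(S')\in E]+\delta$ for all events $E$ and all datasets $S,S'$ differing in one example (Dwork et al., 2006).

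DP-SGD with sampling rate $q$ and noise multiplier $\sigma$ has $a_t=\omega_tg_t(z)/\sigma$. Here $\omega_t\sim\operatorname{Bernoulli}(q)$, and $g_t$ is the clipped gradient divided by the clipping norm. Taking $R=\sum_t\omega_t\omega_t'/\sigma^2$ gives
$$1+\mu^2=\big(1+q^2(e^{5/\sigma^2}-1)\big)^T. \tag{2}$$
If $\sigma$ is bounded below and $q^2T/\sigma^2=O(1)$, then $\mu=\Theta(q\sqrt T/\sigma)$. Under the usual calibration $\sigma\asymp q\sqrt{T\log(1/\delta)}/\varepsilon$ (Abadi et al., 2016), this becomes $\mu\asymp\varepsilon/\sqrt{\log(1/\delta)}$.

Correlated noise with a lower triangular strategy matrix $C$ is also covered. Take $a_t=\sum_{s\le t}C_{ts}\omega_sg_s/\sigma$ and $R=\omega^\top|C^\top C|\,\omega'/\sigma^2$, with entrywise absolute values.

**Definition 3.4 (Probe and Signal-to-Noise Ratio).** A *feature map* is a map $\Phi$ from $\mathcal Z$ to the unit ball of a Hilbert space. Its *$(n,\mu)$-probe* releases $\frac1n\sum_i\Phi(z_i)+\mathcal N(0,I/(n\mu)^2)$, understood through its linear functionals if the dimension is infinite. For two distributions, put
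$$m=\mathbb E_{\mathcal D}\Phi-\mathbb E_{\mathcal D_0}\Phi,\qquad Q=\underbrace{\frac{\operatorname{Cov}_{\mathcal D}\Phi+\operatorname{Cov}_{\mathcal D_0}\Phi}{n}}_{\text{data noise}}+\underbrace{\frac{2I}{(n\mu)^2}}_{\text{privacy noise}},$$
and define $\operatorname{SNR}_\Phi(\mathcal D,\mathcal D_0)^2=\langle m,Q^{-1}m\rangle$.

This is a regularized kernel Fisher discriminant ratio (Harchaoui et al., 2007). For $\mu\le1$, a method with $R\le\mu^2/9$ has budget $\mu$, because $e^{5\mu^2/9}-1\le\mu^2$. In particular, the $(3n,\mu/3)$-probe has budget $\mu$. Its signal-to-noise ratio is at least that of the $(n,\mu)$-probe.

## 4 Main Results

Fix a noisy gradient method $\mathcal A$ with sample size $n$ and budget $\mu$.

**Definition 4.1 (Reference Features).** Run $\mathcal A$ on $n$ samples from $\mathcal D_0$. Let $\Pi$ be the transcript and $G=(G_1,\dots,G_T)$ its noise. Let $\widetilde G$ be an independent standard Gaussian vector. Define
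$$\Lambda_z=\mathbb E_\omega\exp\Big(\langle a(z,\omega;\Pi),\,G+2\widetilde G\rangle-\tfrac52\|a(z,\omega;\Pi)\|^2\Big),\qquad \Phi(z)=\frac{\Lambda_z-1}{\mu}.$$
We regard the random variable $\Phi(z)$ as a vector in $L^2$.

**Lemma 4.2.** *For every $z$, we have $\|\Phi(z)\|\le1$.*

**Theorem 4.3 (Domination by Fixed Features).** *Let $\Phi$ be the reference features of $\mathcal A$ at $\mathcal D_0$. For every distribution $\mathcal D$,*
$$\operatorname{TV}\big(\mathcal A(\mathcal D^n),\mathcal A(\mathcal D_0^n)\big)\le4\operatorname{SNR}_\Phi(\mathcal D,\mathcal D_0)^{2/3}.$$
*In particular, if the laws of the $(n,\mu)$-probe of $\Phi$ under $\mathcal D$ and $\mathcal D_0$ are at total variation distance $\tau$, then the left side is at most $7\tau^{1/3}$.*

The map $\Phi$ is chosen before $\mathcal D$. It cannot have a large mean in many orthogonal directions at once, and this is the source of our lower bounds.

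The proof replaces examples one at a time. The effect of one replacement is easy to bound when all other examples come from $\mathcal D_0$. Midway through the replacements, however, training may already have adapted to $\mathcal D$. We handle this by releasing, in the analysis only, a second copy of every gradient sum with fresh noise. The two copies together can *certify* that the effect of a replacement is small, whatever the other examples are. It then suffices to show that the certificate is usually issued under $\mathcal D_0$.

### 4.1 Few Rounds Suffice

Theorem 4.3 compares one distribution with a reference. A fixed-point argument chooses the references so that the comparison extends to arbitrary learning tasks.

**Theorem 4.4.** *Let $\mathcal Z$ be finite, $\mu\le1$ and $\eta\in(0,1)$. Let $\mathcal F$ be a family of $N\ge2$ distributions. There is an algorithm $\mathcal B$ with the following properties.*

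- *It has at most $\log_2N+1$ rounds. Each round fixes one feature map and applies its $(3n,\mu/3)$-probe to $O(\eta^{-6}\log(N/\eta))$ fresh batches.*
- *Under every $\mathcal D\in\mathcal F$, its output is within total variation distance $\eta$ of $\mathcal A(\mathcal D^n)$.*

Each example enters one probe, so $\mathcal B$ is as private as a single probe. For constant $\eta$ it uses $O(n\log^2N)$ samples. Neither bound depends on $|\mathcal Z|$, $p$ or $T$.

### 4.2 When Feature Learning Cannot Help

Fix a distribution $P_X$ on a finite input space and a class $\mathcal H$ of $\pm1$-valued classifiers. A method *agnostically learns $\mathcal H$ to excess error $\alpha$* if, for every distribution with input marginal $P_X$, it returns with probability at least $3/4$ a classifier whose error is within $\alpha$ of the best in $\mathcal H$. The returned classifier need not belong to $\mathcal H$.

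**Theorem 4.5.** *Suppose a noisy gradient method with budget $\mu\le1$ agnostically learns $\mathcal H$ to excess error $\alpha$ from $n$ samples. Then $\mathcal H$ can be agnostically learned to excess error $5\alpha$ using probes of a single feature map. The probes have budget $\mu$ and act on disjoint batches, with a total of*
$$O\Big(\Big(n+\frac1{\alpha^2}+\frac1{\alpha\mu}\Big)\log(2|\mathcal H|)\Big)$$
*samples. The feature map is determined by running the method on inputs from $P_X$ with random labels.*

Thus the features can be built without seeing any real label.

### 4.3 When Feature Learning Helps

Outside the agnostic setting, training can find one feature and use it to expose the next. The following theorem measures this benefit. Throughout this subsection, $d$ is sufficiently large, and a method must succeed with probability at least $3/4$ for every target.

**Theorem 4.6.** *Consider recovering the set $\iota([k])$ in Definition 3.1 with budget $\mu\le1$. With constants depending only on $P$:*

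- *The optimal sample size over all noisy gradient methods is $\Theta(d^{\mathrm{Leap}/2}/\mu)$.*
- *Over methods that use fixed features, it is $\Omega(d^{\mathrm{Cover}/2}/\mu)$ and $O(d^{\mathrm{Cover}/2}\sqrt{\log d}/\mu)$.*

For the staircase $\mathbb E[y\mid\mathbf u]=(u_1+u_1u_2+\dots+u_1\cdots u_k)/k$ with binary labels, feature learning reduces $d^{k/2}$ to $d^{1/2}$. For a parity of $k$ coordinates, it does not change the exponent. In both cases, private hypothesis selection among the at most $d^k$ candidate distributions needs only $O(\log d/\varepsilon)$ samples for $\varepsilon\le1$ (Bun et al., 2019). The polynomial cost comes from accessing the data through noisy gradients.

**Corollary 4.7.** *Learning parities on the uniform distribution over $\{\pm1\}^d$ to error $1/4$ with a noisy gradient method requires $\Omega(2^{d/2}/\mu)$ samples. For $\mu\le1$, this many suffice.*

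**Corollary 4.8.** *In Definition 3.2, with $\mu\le1$, the optimal sample size for a noisy gradient method to reach error $1/2-r/5$ is*
$$\Theta\Big(\frac1{\mu\cdot\mathrm{SNR}}+\frac{\log d}{r^2}\Big).$$

In this model, no change of network, loss or optimizer removes the requirement $\mathrm{SNR}\cdot n\mu\gtrsim1$.

## 5 Conclusion

Relative to any reference distribution, DP-SGD detects only what a single noisy average of suitable fixed features detects. This gives sharp sample complexities over all architectures and identifies how much feature learning can save.

The results have limits. They concern Gaussian noise, independent participation across examples, and a budget that covers the whole transcript. They do not address privacy obtained by hiding iterates, and the budget (2) becomes loose as $\sigma\to0$. Our upper bounds use specially chosen features and need not be computationally efficient. It remains open whether standard networks attain the rate in Theorem 4.6.

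## References

- M. Abadi, A. Chu, I. Goodfellow, H. B. McMahan, I. Mironov, K. Talwar, L. Zhang. Deep learning with differential privacy. CCS, 2016.
- E. Abbe, E. Boix-Adserà, T. Misiakiewicz. SGD learning on neural networks: leap complexity and saddle-to-saddle dynamics. COLT, 2023.
- E. Abbe, P. Kamath, E. Malach, C. Sandon, N. Srebro. On the power of differentiable learning versus PAC and SQ learning. NeurIPS, 2021.
- E. Abbe, C. Sandon. On the universality of deep learning. NeurIPS, 2020.
- H. Asi, V. Feldman, J. Nelson, H. L. Nguyen, K. Talwar, S. Zhou. Complexity of differentially private selection via federated APIs. arXiv:2610.38789, 2026.
- C. Borell. Positivity improving operators and hypercontractivity. Math. Z., 1982.
- M. Bun, G. Kamath, T. Steinke, Z. S. Wu. Private hypothesis selection. NeurIPS, 2019.
- C. Canonne, G. Kamath, A. McMillan, A. Smith, J. Ullman. The structure of optimal private tests for simple hypotheses. STOC, 2019.
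- A. Cheu, J. Ullman. The limits of pan privacy and shuffle privacy for learning and estimation. STOC, 2021.
- D. Dachman-Soled, V. Feldman, L.-Y. Tan, A. Wan, K. Wimmer. Approximate resilience, monotonicity, and the complexity of agnostic learning. SODA, 2015.
- M. Ding, M. Lei, S. Fu, S. Wang, D. Wang, J. Xu. Understanding private learning from feature perspective. arXiv:2511.18006, 2025.
- C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.
- A. Edmonds, A. Nikolov, J. Ullman. The power of factorization mechanisms in local and central differential privacy. STOC, 2020.
- E. Even-Dar, S. Mannor, Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. JMLR, 2006.
- V. Feldman. A complete characterization of statistical query learning with applications to evolvability. JCSS, 2012.
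- Z. Harchaoui, F. Bach, É. Moulines. Testing for homogeneity with kernel Fisher discriminant analysis. NeurIPS, 2007.
- N. Joshi, T. Misiakiewicz, N. Srebro. On the complexity of learning sparse functions with statistical and gradient queries. NeurIPS, 2024.
- S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, A. Smith. What can we learn privately? SIAM J. Comput., 2011.
- E. Malach, P. Kamath, E. Abbe, N. Srebro. Quantifying the benefit of using differentiable learning over tangent kernels. ICML, 2021.
- J. Neveu. Sur l'espérance conditionnelle par rapport à un mouvement brownien. Ann. Inst. H. Poincaré B, 1976.
- S. Song, K. Chaudhuri, A. Sarwate. Stochastic gradient descent with differentially private updates. GlobalSIP, 2013.
- F. Tramèr, D. Boneh. Differentially private learning needs better features (or much more data). ICLR, 2021.
- R. Xu, K. Chen. Differential privacy in two-layer networks: how DP-SGD harms fairness and robustness. arXiv:2603.04881, 2026.
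- Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. Ann. Statist., 1985.

## Appendix A: Support Lemmas

Let $\nu$ be a finite signed measure with bounded support in a Euclidean space. For $s,t\ge0$, define
$$h(s,t,u)=\iint\exp\Big(\langle a+a',u\rangle-\tfrac s2(\|a\|^2+\|a'\|^2)+t\langle a,a'\rangle\Big)\,\nu(da)\,\nu(da').$$
The Gaussian moment generating function gives
$$h(s,t,u)=\mathbb E_{W\sim\mathcal N(0,tI)}\Big(\int e^{\langle a,u+W\rangle-\frac{s+t}2\|a\|^2}\nu(da)\Big)^2\ge0. \tag{3}$$

The first lemma says that $h$, evaluated at a noisy copy of $u$ with slightly larger parameters, rarely underestimates its value at $u$. It is in the spirit of reverse hypercontractivity (Borell, 1982), and we prove it by the stochastic calculus method of Neveu (1976).

**Lemma A.1.** *Let $W\sim\mathcal N(0,vI)$ with $v>0$. For all $s,t\ge0$, all $u$ and all $b>0$,*
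$$h(s,t,u)\cdot\Pr\big[h(s+v,\,t+3v,\,u+W)\le b^2\big]\le b^2.$$

*Proof.* Let $K(a,a')$ be the integrand defining $h$. It is a positive semidefinite kernel, so $[f,g]=\iint f(a)g(a')K(a,a')\,d\nu\,d\nu$ is a positive semidefinite symmetric form. Differentiating under the integral gives
$$h=[1,1],\qquad \partial_{u_j}h=2[a_j,1],\qquad \partial_sh+\tfrac12\Delta_uh=\partial_th=\sum_j[a_j,a_j]\ge0.$$
By Cauchy–Schwarz, $\|\nabla_uh\|^2\le4h\,\partial_th$.

For $\kappa>0$, let $\varphi(r,u)=1/(\kappa+h(s+r,t+3r,u))$. Then
$$\Big(\partial_r+\tfrac12\Delta_u\Big)\varphi=-\frac{4\,\partial_th}{(\kappa+h)^2}+\frac{\|\nabla_uh\|^2}{(\kappa+h)^3}\le0.$$
Let $B$ be a standard Brownian motion. By Itô's formula, $\varphi(r,u+B_r)$ is a bounded local supermartingale, hence a supermartingale. Markov's inequality at $r=v$ bounds the probability in the statement by $(\kappa+b^2)/(\kappa+h(s,t,u))$. Multiply by $h(s,t,u)$ and let $\kappa\to0$. ∎

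**Lemma A.2.** *Fix a feature map $\Phi$.*

1. *The function $\operatorname{SNR}_\Phi(\mathcal D,\mathcal D_0)^2$ is convex in $\mathcal D_0$.*
2. *If the laws of the probe under $\mathcal D$ and $\mathcal D_0$ are at total variation distance $\tau\le1/2$, then $\operatorname{SNR}_\Phi(\mathcal D,\mathcal D_0)^2\le4\tau$.*

*Proof.* We have $\operatorname{SNR}_\Phi^2=\sup_w\{2\langle w,m\rangle-\langle w,Qw\rangle\}$. Means are linear in the distribution and variances are concave, which proves the first claim.

For the second, write $\rho=\operatorname{SNR}_\Phi$, and let $X$ be the inner product of the probe with $Q^{-1}m$. Under its two laws $P_1,P_0$, the means of $X$ differ by $\rho^2$ and the variances sum to $\rho^2$. Let $c$ be the midpoint of the means. Then
$$\rho^4=\Big(\int(X-c)\,d(P_1-P_0)\Big)^2\le2\tau\int(X-c)^2\,d(P_1+P_0)=2\tau\big(\rho^2+\rho^4/2\big).$$
Hence $\rho^2\le2\tau/(1-\tau)\le4\tau$. ∎

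The next lemma uses median elimination (Even-Dar et al., 2006) to avoid a logarithmic factor in the upper bounds.

**Lemma A.3.** *Let $f_1,\dots,f_N:\mathcal Z\to[-1,1]$. Suppose each empirical mean is either* small, *with absolute value at most $\gamma/8$, or* large, *with absolute value at least $7\gamma/8$. Suppose at least one is large. A full-batch noisy gradient method with $R=O(N\log(4/\beta)/(n\gamma)^2)$ finds a large one with probability at least $1-\beta$.*

*Proof.* In round $j$ there are $N_j=\lceil N/2^{j-1}\rceil$ candidates. Release their empirical means with independent Gaussian noise of variance $v_j=\gamma^2/(32(j+\log(4/\beta)))$. Keep the $\lceil N_j/2\rceil$ largest in absolute value, and stop when one remains. After rescaling the noise to unit variance, the total squared norm of an example's contributions is at most $\sum_jN_j/(n^2v_j)$. This gives the stated $R$.

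Call a candidate *disturbed* if its noise exceeds $\gamma/4$ in absolute value. This has probability at most $p_j=\beta e^{-j}/2$. Fix a large candidate present in round $j$. By Markov's inequality, with probability at least $1-3p_j$ it is undisturbed and fewer than $N_j/2$ candidates are disturbed. It then outranks every undisturbed small candidate, so some large candidate survives. Finally, $\sum_j3p_j\le\beta$. ∎

## Appendix B: Domination by Fixed Features

**Proof of Lemma 4.2.** Let $b=(b_1,\dots,b_T)$ be bounded, with each $b_t$ a function of $\Pi_{<t}$. Integrating over $\widetilde G$, and then over $G_T,\dots,G_1$ in turn, gives
$$\mathbb E\,e^{\langle b,G+2\widetilde G\rangle-\frac52\|b\|^2}=\mathbb E\,e^{\langle b,G\rangle-\frac12\|b\|^2}=1.$$
Write $a=a(z,\omega;\Pi)$ and $a'=a(z,\omega';\Pi)$. Taking $b=a$ shows that $\mathbb E\Lambda_z=1$. Taking $b=a+a'$ and using (1) gives
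$$\mathbb E\Lambda_z^2=\mathbb E_{\omega,\omega'}\mathbb E\Big[e^{\langle b,G+2\widetilde G\rangle-\frac52\|b\|^2}e^{5\langle a,a'\rangle}\Big]\le\mathbb E\,e^{5R(\omega,\omega')}\le1+\mu^2.$$
Thus $\mathbb E(\Lambda_z-1)^2\le\mu^2$. ∎

### B.1 The Certificate

Extend each run by a second copy of its sums,
$$\Pi'=\sum_{i=1}^na(z_i,\omega_i;\Pi)+G',\qquad G'\sim\mathcal N(0,\tfrac12I),$$
where $G'$ is independent of everything else. The method never sees $\Pi'$.

Fix a finite signed measure $\mathcal M$ on $\mathcal Z$ with $\mathcal M(\mathcal Z)=0$. For a transcript $\pi$, let $\nu_\pi$ be the image of $\mathcal M\otimes\operatorname{Law}(\omega)$ under $(z,\omega)\mapsto a(z,\omega;\pi)$. Let $h_\pi$ be the function $h$ associated with $\nu_\pi$. For an event $E$ and $b>0$, define
$$F(\pi,\pi')=\mathbf 1\{\pi\in E\}\cdot\mathbf 1\big\{h_\pi(\tfrac32,\tfrac72,\pi-\pi')\le b^2\big\}.$$
Let $\overline F(z_1,\dots,z_n)$ be the expectation of $F(\Pi,\Pi')$ on the given dataset.

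**Lemma B.1.** *For every $i$ and all values of the other examples, $\big|\int\overline F(z_1,\dots,z_n)\,\mathcal M(dz_i)\big|\le b$.*

*Proof.* Condition on the other seeds, and put $S(\pi)=\sum_{j\ne i}a(z_j,\omega_j;\pi)$. Write
$$u=\pi-S(\pi),\qquad u'=\pi'-S(\pi),\qquad a=a(z_i,\omega_i;\pi).$$
Let $\phi_v$ be the density of $\mathcal N(0,vI)$. Multiplying the conditional densities of the steps shows that $(\Pi,\Pi')$, given $(z_i,\omega_i)$, has density
$$\phi_1(u-a)\,\phi_{1/2}(u'-a)=\phi_1(u)\,\phi_{1/2}(u')\,e^{\langle a,u+2u'\rangle-\frac32\|a\|^2}.$$
The integral in the statement is therefore
$$\int\phi_1(\pi-S(\pi))\;\mathbb E_{u'\sim\mathcal N(0,I/2)}\big[F(\pi,S(\pi)+u')\,L\big]\,d\pi,\qquad L=\int e^{\langle a,u+2u'\rangle-\frac32\|a\|^2}\nu_\pi(da).$$

Fix $\pi$, which also fixes $u$. Since $2u'\sim\mathcal N(0,2I)$, equation (3) gives $\mathbb E_{u'}L^2=h_\pi(1,2,u)$. Also $\pi-\pi'=u-u'$. By Cauchy–Schwarz and Lemma A.1 with $v=1/2$,
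$$\big(\mathbb E_{u'}[FL]\big)^2\le h_\pi(1,2,u)\cdot\Pr_{u'}\big[h_\pi(\tfrac32,\tfrac72,u-u')\le b^2\big]\le b^2.$$
Finally, $\phi_1(\pi-S(\pi))$ integrates to one, because it is the transcript density when example $i$ contributes nothing. ∎

**Lemma B.2.** *For a run on $\mathcal D_0^n$,*
$$\mathbb E\,h_\Pi(\tfrac32,\tfrac72,\Pi-\Pi')=\mu^2\Big\|\int\Phi\,d\mathcal M\Big\|^2.$$

*Proof.* We have $\Pi-\Pi'=G-G'$. Apply (3) with an independent $W\sim\mathcal N(0,\frac72I)$. The vector $W-G'$ has law $\mathcal N(0,4I)$ and is independent of $(\Pi,G)$, so it can play the role of $2\widetilde G$. The left side equals $\mathbb E(\int\Lambda_z\,\mathcal M(dz))^2$. Since $\mathcal M(\mathcal Z)=0$, we may replace $\Lambda_z$ by $\Lambda_z-1=\mu\Phi(z)$. ∎

### B.2 Proof of Theorem 4.3

By data processing, it suffices to compare transcripts. Write $\rho=\operatorname{SNR}_\Phi(\mathcal D,\mathcal D_0)$. We may assume $\rho\le1/8$, since otherwise the bound exceeds one.

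*Removing the part of the signal hidden by data noise.* Put $w=Q^{-1}m$ and $f(z)=\langle w,\Phi(z)\rangle$. Then
$$\rho^2=\frac{\operatorname{Var}_{\mathcal D}f+\operatorname{Var}_{\mathcal D_0}f}{n}+\frac{2\|w\|^2}{(n\mu)^2}. \tag{4}$$
Define two signed measures of total mass one, and their difference:
$$\mathcal D'=\Big(1-\frac{f-\mathbb E_{\mathcal D}f}{n}\Big)\mathcal D,\qquad \mathcal D_0'=\Big(1+\frac{f-\mathbb E_{\mathcal D_0}f}{n}\Big)\mathcal D_0,\qquad \mathcal M=\mathcal D'-\mathcal D_0'.$$
By (4), each displayed density has second moment at most $1+\rho^2/n$. Cauchy–Schwarz then gives
$$\|\mathcal D'\|_1,\ \|\mathcal D_0'\|_1\le e^{\rho^2/(2n)},\qquad \|\mathcal D'^{\,n}-\mathcal D^n\|_1,\ \|\mathcal D_0'^{\,n}-\mathcal D_0^n\|_1\le\sqrt{e^{\rho^2}-1}. \tag{5}$$
Moreover,
$$\int\Phi\,d\mathcal M=m-\frac{(\operatorname{Cov}_{\mathcal D}\Phi+\operatorname{Cov}_{\mathcal D_0}\Phi)w}{n}=\frac{2w}{(n\mu)^2},\qquad\text{so}\qquad \mu^2\Big\|\int\Phi\,d\mathcal M\Big\|^2\le\frac{2\rho^2}{n^2}. \tag{6}$$

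*Replacing the examples.* Use this $\mathcal M$ to define $F$. We have
$$\mathcal D'^{\,n}-\mathcal D_0'^{\,n}=\sum_{i=1}^n\mathcal D'^{\,i-1}\otimes\mathcal M\otimes\mathcal D_0'^{\,n-i}.$$
By Lemma B.1 and (5), the integral of $\overline F$ against this measure is at most $nb\,e^{\rho^2/2}$ in absolute value.

Since $0\le\overline F\le1$, its integral against a signed measure of total mass zero is at most half the $\ell_1$ norm of that measure. Using (5) again,
$$\Pr_{\mathcal D}[\Pi\in E]\ge\mathbb E_{\mathcal D}F\ge\mathbb E_{\mathcal D_0}F-nb\,e^{\rho^2/2}-\sqrt{e^{\rho^2}-1}.$$
Lemma B.2, equation (6) and Markov's inequality give
$$\mathbb E_{\mathcal D_0}F\ge\Pr_{\mathcal D_0}[\Pi\in E]-\frac{2\rho^2}{(nb)^2}.$$

If $\rho=0$, let $b\to0$. Otherwise take $nb=\frac32\rho^{2/3}$. For $\rho\le1/8$,
$$\Pr_{\mathcal D_0}[\Pi\in E]-\Pr_{\mathcal D}[\Pi\in E]\le\Big(\tfrac32e^{1/128}+\tfrac89\Big)\rho^{2/3}+2\rho\le4\rho^{2/3}.$$
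Taking the supremum over $E$ proves the first claim. The second follows from Lemma A.2 when $\tau\le1/2$, and is trivial otherwise. ∎

## Appendix C: Few Rounds Suffice

**Proof of Theorem 4.4.** Put $r=\eta^3/8192$. The algorithm maintains a set $\mathcal C\subseteq\mathcal F$ meant to contain the true distribution $\mathcal D^*$. Initially $\mathcal C=\mathcal F$. Each round proceeds as follows.

*Choosing the reference.* For a probability vector $\lambda$ on $\mathcal C$, let $\mathcal D_\lambda=\sum_{\mathcal D\in\mathcal C}\lambda(\mathcal D)\mathcal D$. The Gram matrix of the reference features at $\mathcal D_\lambda$ is polynomial in $\lambda$. The columns of its positive semidefinite square root give an isometric copy $\Phi_\lambda:\mathcal Z\to\mathbb R^{|\mathcal Z|}$ of these features that is continuous in $\lambda$.

Let $d_\lambda(\mathcal D,\mathcal D')$ be the total variation distance between the laws of the $(3n,\mu/3)$-probe of $\Phi_\lambda$ under $\mathcal D$ and $\mathcal D'$. This is a pseudometric. It is continuous in $\lambda$, because these laws are finite Gaussian mixtures with continuously varying means.

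Let $b_\lambda(\mathcal D)$ be the least radius of a closed $d_\lambda$-ball around $\mathcal D$ that contains more than half of $\mathcal C$. It is an order statistic of continuous functions, so it is continuous. Map $\lambda$ to the probability vector proportional to
$$\Big(\min_{\mathcal D'\in\mathcal C}b_\lambda(\mathcal D')+r-b_\lambda(\mathcal D)\Big)_+,\qquad\mathcal D\in\mathcal C.$$
The normalizing sum is at least $r$, so the map is continuous. By Brouwer's theorem it has a fixed point, which we now call $\lambda$. Finding it uses no new data.

*Probing.* Apply the probe of $\Phi_\lambda$ to $O(r^{-2}\log(N/\eta))$ fresh batches, and use a minimum distance estimate (Yatracos, 1985). Specifically, for each pair in $\mathcal C$, take an event that attains their distance. By Hoeffding's inequality, all these events have empirical frequency within $r/2$ of their probability, except with probability $\eta/(2(\log_2N+1))$.

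Choose $\widehat{\mathcal D}\in\mathcal C$ that matches all the frequencies within $r/2$. If there is none, stop with an arbitrary output. When the frequencies are accurate, $\mathcal D^*$ is a valid choice, and every valid choice satisfies $d_\lambda(\widehat{\mathcal D},\mathcal D^*)\le r$.

*Halving or stopping.* If the ball of radius $r$ around $\widehat{\mathcal D}$ contains at most half of $\mathcal C$, replace $\mathcal C$ by that ball and continue. Otherwise, draw $n$ synthetic examples from $\mathcal D_\lambda$, run $\mathcal A$ on them, and return its output. The algorithm stops within $\log_2N+1$ rounds.

*Accuracy.* With probability at least $1-\eta/2$, all frequencies in all rounds are accurate, and $\mathcal D^*$ stays in $\mathcal C$. At the stopping round, $b_\lambda(\widehat{\mathcal D})\le r$. By the fixed-point property, every $\mathcal D$ in the support of $\lambda$ has $b_\lambda(\mathcal D)\le2r$.

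Two subsets that each contain more than half of $\mathcal C$ intersect. Hence each such $\mathcal D$ satisfies $d_\lambda(\mathcal D,\widehat{\mathcal D})\le3r$ and $d_\lambda(\mathcal D,\mathcal D^*)\le4r$. Lemma A.2 gives $\operatorname{SNR}_{\Phi_\lambda}(\mathcal D^*,\mathcal D)^2\le16r$ for the parameters $(3n,\mu/3)$, and therefore also for $(n,\mu)$. By convexity,
$$\operatorname{SNR}_{\Phi_\lambda}(\mathcal D^*,\mathcal D_\lambda)^2\le16r.$$
Since $\Phi_\lambda$ is a copy of the reference features at $\mathcal D_\lambda$, Theorem 4.3 gives
$$\operatorname{TV}\big(\mathcal A((\mathcal D^*)^n),\mathcal A(\mathcal D_\lambda^n)\big)\le4(16r)^{1/3}=\eta/2.$$
Adding the failure probability completes the proof. ∎

## Appendix D: Agnostic Learning

**Proof of Theorem 4.5.** For $f$ with values in $[-1,1]$, let $\mathcal D_f$ have marginal $P_X$ and $\mathbb E[y\mid\mathbf x]=f(\mathbf x)$. A classifier $g$ has error $(1-\langle f,g\rangle)/2$, where the inner product is in $L^2(P_X)$. Take the reference $\mathcal D_0$ with $f=0$, and let $\Phi$ be its reference features.

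Let $\widehat g$ be the random classifier returned by the reference run. Define a second feature map by $\Psi(\mathbf x,y)=y\,\widehat g(\mathbf x)\in L^2$. Put
$$m_f=\mathbb E_{\mathcal D_f}\Phi-\mathbb E_{\mathcal D_0}\Phi,\qquad m_f'=\mathbb E_{\mathcal D_f}\Psi=\langle f,\widehat g\rangle,\qquad Q_0=\frac{\operatorname{Cov}_{\mathcal D_0}\Phi}{n}+\frac{2I}{(n\mu)^2}.$$
Both $m_f$ and $m_f'$ extend linearly to all real functions $f$. Define the seminorms
$$N_1(f)=\|f\|_\infty,\qquad N_2(f)=23\,\|Q_0^{-1/2}m_f\|,\qquad N_3(f)=\|m_f'\|/\alpha.$$
We claim that, for all $g\in\mathcal H$ and all $f$,
$$\langle f,g\rangle\le4\alpha\max\{N_1(f),N_2(f),N_3(f)\}. \tag{7}$$

By homogeneity, it suffices to rule out an $f$ with all three seminorms below one and $\langle f,g\rangle\ge4\alpha$. Consider the event that the output has correlation at least $2\alpha$ with $f$. Under $\mathcal D_f$ it has probability at least $3/4$. Under $\mathcal D_0$ it has probability below $1/4$, by Markov's inequality and $N_3(f)<1$. Theorem 4.3 then forces $\operatorname{SNR}_\Phi(\mathcal D_f,\mathcal D_0)>8^{-3/2}>1/23$. But $Q\succeq Q_0$, so this ratio is at most $N_2(f)/23<1/23$. This proves (7).

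Apply the Hahn–Banach theorem to the diagonal in the product of the three seminormed spaces. For each $g\in\mathcal H$, it gives linear functionals with $\langle f,g\rangle=\sum_{i=1}^3L_i(f)$ and $|L_i|\le4\alpha N_i$. By the Riesz representation theorem,
$$L_2(f)=\langle w,m_f\rangle,\quad \langle w,Q_0w\rangle\le(92\alpha)^2,\qquad L_3(f)=\langle w',m_f'\rangle,\quad\|w'\|\le4.$$

Let $M$ be the $(n',\mu/3)$-probe of $(\Phi,\Psi)/\sqrt2$. Then $\sqrt2\langle(w,w'),M\rangle-\langle w,\mathbb E_{\mathcal D_0}\Phi\rangle$ is an unbiased estimate of $L_2(f)+L_3(f)$. Since $\mathcal D_f\le2\mathcal D_0$, its variance is at most
$$\frac{4\operatorname{Var}_{\mathcal D_0}\langle w,\Phi\rangle+32}{n'}+\frac{18(\|w\|^2+16)}{(n'\mu)^2}.$$
The bound on $\langle w,Q_0w\rangle$ makes this at most $\alpha^2/4$ for some $n'=O(n+\alpha^{-2}+(\alpha\mu)^{-1})$. The estimate is then within $\alpha$ of its mean with probability at least $3/4$.

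Take medians over $O(\log(2|\mathcal H|))$ independent probes, using the same probes for every $g$. Since $|L_1(f)|\le4\alpha$, with probability at least $3/4$ all correlations $\langle f,g\rangle$ are estimated within $5\alpha$. The classifier with the largest estimate has correlation within $10\alpha$ of the best, and hence excess error at most $5\alpha$. ∎

## Appendix E: Sharp Rates

We use the following consequence of Theorem 4.3. Since $\operatorname{SNR}_\Phi^2\le(n\mu)^2\|m\|^2$, Jensen's inequality gives, for a randomly chosen target,
$$\mathbb E\operatorname{TV}\big(\mathcal A(\mathcal D^n),\mathcal A(\mathcal D_0^n)\big)\le4\big(n^2\mu^2\,\mathbb E\|m\|^2\big)^{1/3}. \tag{8}$$

### E.1 Proof of Theorem 4.6

For a feature map $\Phi$, let $\widehat\Phi_y(S)=\mathbb E_{\mathbf x}[\Phi(\mathbf x,y)\chi_S(\mathbf x)]$. Parseval's identity gives $\sum_S\|\widehat\Phi_y(S)\|^2\le1$ for each $y$.

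*Lower bound for all methods.* Put $\ell=\mathrm{Leap}$. Start with $A=\emptyset$, and keep adding detectable sets that contribute between $1$ and $\ell-1$ new elements. By the minimality of $\ell$, the process stops at some $A\ne[k]$. Every detectable $U\not\subseteq A$ then has $|U\setminus A|\ge\ell$.

Fix $\iota$ on $A$ and choose the rest of it uniformly. Let $\mathcal D_0$ have the conditional law $\sum_{U\subseteq A}c_U(y)\chi_{\iota(U)}(\mathbf x)$. This is the law obtained by averaging out the coordinates outside $A$, and it does not depend on the random part of $\iota$. For its reference features,
$$m=\sum_y\sum_{U\not\subseteq A}c_U(y)\,\widehat\Phi_y(\iota(U)).$$
For each detectable $U$ in this sum, $\iota(U)$ is uniform over $\binom{d-|A|}{|U\setminus A|}=\Omega(d^\ell)$ sets. There are $O(1)$ terms, so $\mathbb E\|m\|^2=O(d^{-\ell})$.

The reference run guesses $\iota([k])$ with probability $O(1/d)$. By (8), success with probability $3/4$ requires $n\mu=\Omega(d^{\ell/2})$.

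*Lower bound for fixed features.* If $a$ does not depend on the transcript, then the map $\Phi$ in Definition 4.1 is the same for every reference. We may therefore let the reference in (8) vary with the target.

Choose $j\in[k]$ such that every detectable set containing $j$ has size at least $\mathrm{Cover}$. Draw $\iota$ uniformly, and obtain the reference from $\mathcal D_\iota$ by averaging out coordinate $\iota(j)$ in the conditional law. Then
$$m=\sum_y\sum_{U\ni j}c_U(y)\,\widehat\Phi_y(\iota(U)),\qquad \mathbb E\|m\|^2=O(d^{-\mathrm{Cover}}).$$
The reference does not depend on $\iota(j)$, so its run succeeds with probability at most $1/(d-k+1)$. Equation (8) gives the bound.

*Upper bounds.* Let $\gamma$ be the smallest nonzero value of $|c_U(y)|$. The statistic $f_{y,S}(\mathbf x,y')=\mathbf 1\{y'=y\}\chi_S(\mathbf x)$ has mean $c_U(y)$ if $S=\iota(U)$, and mean zero if $S\not\subseteq\iota([k])$. Suppose $n\ge C\log d$ for a large constant $C$. Then, with probability at least $7/8$, all these statistics with $|S|\le2k$ have empirical means within $\gamma/8$ of their means.

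Maintain a set $B$ of recovered coordinates, initially empty. While $|B|<k$, apply Lemma A.3 with $\beta=1/(8k)$ to the $O(d^\ell)$ statistics with $1\le|S\setminus B|\le\ell$, and add the returned set $S$ to $B$.

If $B\subsetneq\iota([k])$, one of these statistics is large. To see this, take the first set in a sequence defining $\mathrm{Leap}$ whose image is not contained in $B$. Also, every large statistic has $S\subseteq\iota([k])$. So at most $k$ calls recover the support, with total failure probability at most $1/4$. Altogether $R=O(d^\ell/n^2)$, which is at most $\mu^2/9$ for some $n=O(d^{\ell/2}/\mu)$. This choice can also satisfy $n\ge C\log d$, since $\mu\le1$.

For fixed features, release all $O(d^{\mathrm{Cover}})$ empirical means with $1\le|S|\le\mathrm{Cover}$ at once. Use noise of standard deviation $c\gamma/\sqrt{\log d}$ for a small constant $c$. With probability at least $7/8$, every noise term is at most $\gamma/4$ in absolute value. The union of the sets whose estimates exceed $\gamma/2$ in absolute value is then $\iota([k])$. Here $R=O(d^{\mathrm{Cover}}\log d/n^2)$, which gives the stated sample size. ∎

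### E.2 Proof of Corollary 4.7

Let $\mathcal D_0$ have uniform inputs and independent uniform labels. The parity on $S$ has density $1+y\chi_S(\mathbf x)$ relative to $\mathcal D_0$. For uniform $S$, Bessel's inequality gives $\mathbb E\|m\|^2\le2^{-d}$.

Any classifier has correlation at least $1/2$ with at most four parities. The reference run therefore succeeds with probability at most $4\cdot2^{-d}$, and (8) gives $n\mu=\Omega(2^{d/2})$.

For the upper bound, apply Lemma A.3 to the $2^d$ statistics $y\chi_S(\mathbf x)$, with $\gamma=1$ and $\beta=1/8$. Their empirical means are all within $1/8$ of their means with probability at least $7/8$ once $n\ge Cd$. ∎

### E.3 Proof of Corollary 4.8

Let $\mathcal D_0$ be the model with $\mathbf v=0$. The target $j$ has density $1+\psi_j$ relative to $\mathcal D_0$, where $\psi_j=e^{ryx_j-r^2/2}-1$. These functions are orthogonal in $L^2(\mathcal D_0)$, and $\|\psi_j\|^2=e^{r^2}-1\le2r^2$. For uniform $j$, Bessel's inequality gives
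$$\mathbb E\|m\|^2\le2r^2/d=2\,\mathrm{SNR}^2.$$

A classifier $g$ with error at most $1/2-r/5$ on target $j$ satisfies $\langle yg,\psi_j\rangle\ge2r/5$. By Bessel's inequality, this holds for at most $12$ indices $j$. The reference run thus succeeds with probability at most $12/d$, and (8) gives $n\mu\cdot\mathrm{SNR}=\Omega(1)$.

The sample has Kullback–Leibler divergence $nr^2/2$ from $\mathcal D_0^n$. Applying data processing to the success event, with $j$ uniform, gives $nr^2/2\ge\frac34\log(d/12)-\log2$. This is the second term of the lower bound.

For the upper bound, use the statistics $y\operatorname{sign}(x_i)$ for $i\in[d]$. Their means vanish except at $i=j$, where the mean is $\gamma=\Pr[|\mathcal N(0,1)|\le r]\ge0.68r$. With $O(\log d/r^2)$ samples, all empirical means are within $\gamma/8$ of their means with probability at least $7/8$. Lemma A.3 with $\beta=1/8$ then finds $j$ within budget $\mu$ once $n\ge C\sqrt d/(r\mu)$. The classifier $\operatorname{sign}(x_j)$ has error $(1-\gamma)/2\le1/2-r/5$. ∎
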